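\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\begin{center}
{\Large\textbf{Additive Representation of the Conditional LATE Model:\\ A Sharp Approximation Result}}

\vspace{2ex}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Monotonicity with a common direction across covariate values separates the instrument from the covariates in the selection equation. Empirical work assumes much more, namely an index that is additive in all regressors. We show that the rank invariance behind the separability result, imposed on every subset of regressors, yields the additive model for discrete regressors up to an error whose order we determine. Divide the $p$ regressors into three blocks. Let $\delta$ measure the effect on the propensity score of the widest gap in their supports, and let $\kappa$ be the ratio of the longest block's range to the shortest. Under an overlap condition, an additive model reproduces each potential treatment outside an event of probability $O(\kappa\delta\log p)$. The order $\kappa\delta$ cannot be improved, even with three regressors. This is a sharp finite version of Debreu's theorem on additive representation. It extends to ordered treatments.

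\vspace{2ex}
\noindent\textbf{JEL Classification:} C14, C21, C25, D11

\vspace{1ex}
\noindent\textbf{Keywords:} Latent index representation, Monotonicity, Additive separability, Discrete covariates, Conjoint measurement.
\end{abstract}

\section{Introduction}

Vytlacil (2002) showed that the assumptions of Imbens and Angrist (1994) for the local average treatment effect (LATE) are equivalent to a threshold-crossing model of selection. Chen and Xie (2020) extended this equivalence to the conditional LATE (CLATE) model of Abadie (2003). When the instrument pushes in the same direction at every covariate value, selection takes the form $D_z=\mathbf 1\{m(z)\geq q(X,U)\}$. As a consequence, the propensity score ranks the instrument values in the same way at all covariate values.

This representation leaves $q$ unrestricted, so it still calls for a separate analysis of each covariate cell. Applied studies avoid that by fitting a single index that is additive in the instruments and covariates, with an independent error (for example, Carneiro et al., 2011; Cornelissen et al., 2018). How such specifications relate to the LATE assumptions is the question that motivates Chen and Xie (2020), and it also arises in Kline and Walters (2019). This paper asks whether additivity is itself a consequence of a monotonicity condition.

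There is a natural candidate. In an additive model, the rank invariance of Chen and Xie holds whichever subset of regressors is placed in the role of the instrument. For three or more continuous regressors the converse follows from Debreu (1960); see also Gorman (1968). For discrete regressors, which are the setting of Chen and Xie, the converse is false (Kraft et al., 1959). An exact characterization then needs cancellation conditions of unbounded length (Scott, 1964). Exact results are also available when the values are equally spaced (Krantz et al., 1971), or when some variables vary richly enough to solve indifference equations exactly (Gonzales, 1996). Narens (1974) studies the approximation of infinite structures by finite ones, and Suppes (2006) gives approximate representations based on a scale of exactly equal units. Chambers and Echenique (2025) obtain error bounds when axioms are relaxed on rich domains. To our knowledge, no earlier result bounds the failure of Debreu's conclusion when his independence axiom holds exactly but the variables have gaps.

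We give such a bound and show that it is sharp for any fixed number of regressors. It is easiest to describe when the effects of the regressors vary by a bounded factor across cells. Divide the regressors into three blocks. Suppose that moving a block to its next value changes the propensity score by at most $\delta_0$, and that moving it over its whole range changes the score by at least $\eta$. Under an overlap condition, an additive selection model is then correct up to an error of order $(\delta_0/\eta)\log p$. Individual regressors may have large effects, and the instrument may be binary. Three finely measured covariates are enough to force all regressors into a nearly additive form.

The bound does not follow by adding rounding errors to the classical proof. That proof builds a scale by laying a small unit end to end. With gaps, each use of the unit incurs an error comparable to the unit itself, and these errors add up to the length of the scale. We instead define the size of a change as a rotation number, in the sense of Poincar\'e, and show that the errors do not accumulate. Averaging away a bounded defect in this manner goes back to Hyers (1941). Here the addition itself must be recovered from ordinal comparisons, and it is only approximately associative.

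Section \ref{sec:main} states and proves the representation result and the lower bound. Section \ref{sec:impl} derives implications for treatment effects and estimation. Section \ref{sec:ord} treats ordered treatments, and Section \ref{sec:concl} concludes.

\section{Representation Results}\label{sec:main}

Let $D$ be a binary treatment, with potential outcomes $Y_1,Y_0$, instruments $Z$ and covariates $X$. Let $D_z$ be the potential treatment, so that $D=D_Z$. We call the components of $W=(Z,X)=(W_1,\dots,W_p)$ the regressors, and we take $p\geq3$. Each regressor takes finitely many values, and every combination of values has positive probability. The propensity score is $\pi(w)=P(D=1\mid W=w)$. The first two assumptions define the CLATE model.

\begin{assumption}[Conditional Independence]\label{a1}
$(\{D_z\}_z,Y_1,Y_0)\perp Z\mid X$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{a2}
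For all $z,z'$, either $P(D_z\geq D_{z'})=1$ or $P(D_z\leq D_{z'})=1$.
\end{assumption}

\begin{assumption}[Rank Invariance]\label{a3}
For every set $E$ of regressors, all values $a,a'$ of $W_E$, and all values $c,c'$ of the other regressors,
\[
\pi(a,c)\leq\pi(a',c)\iff\pi(a,c')\leq\pi(a',c').
\]
\end{assumption}

For $W_E=Z$, Assumption \ref{a3} is the rank invariance in Corollary 1 of Chen and Xie (2020). In that case it follows from Assumptions \ref{a1} and \ref{a2}, provided that a change of instrument with compliers at one covariate value has compliers at all of them. Assumption \ref{a3} asks the same of every set of regressors. It involves only four cells at a time and imposes no exclusion restriction on the covariates. It is a substantive condition, as is monotonicity with several instruments (Mogstad et al., 2021).

An \emph{additive model} is a selection equation
\begin{equation}\label{eq:add}
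D^*_z=\mathbf 1\{S(z,X)\geq V\},\qquad S(w)=\sum_{i=1}^pS_i(w_i),
\end{equation}
where $V\perp(Z,X)$ and $(Y_1,Y_0,V)\perp Z\mid X$. Its \emph{error} is $\max_{z,x}P(D^*_z\neq D_z\mid X=x)$. We allow the probability space to carry additional independent uniform variables.

We next measure how discrete the regressors are. Under Assumption \ref{a3}, the values of any set of regressors are ordered by $a\preceq a'$ if $\pi(a,\cdot)\leq\pi(a',\cdot)$. We identify equivalent values. Fix any partition of the regressors into three blocks. A \emph{move} $[a,a']$ is a change of one block from $a$ to $a'\succeq a$. Its \emph{effect} is $\pi(a',c)-\pi(a,c)$, which depends on the \emph{context} $c$, the value of the other two blocks. For moves in different blocks, write
\[
[a,a']\leq[b,b']\quad\text{if}\quad\pi(a',b,c)\leq\pi(a,b',c).
\]
By Assumption \ref{a3}, this comparison does not depend on the value $c$ of the third block.

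A \emph{gap} is a move between adjacent values of a block. The \emph{small} moves form the smallest family that contains all gaps, and that contains $I$ whenever $I\leq J$ for a small move $J$ in another block. Let
\[
\delta=\text{the largest effect of a small move, over all contexts.}
\]
Starting from the lowest value of block $j$, repeatedly make the shortest move that is not small, for as long as one exists. Let $n_j$ be the number of moves made, and put
\[
n=\min_jn_j,\qquad\kappa=\max_jn_j/n.
\]

Suppose, for illustration, that the model is additive and $V$ has a positive density bounded by $\bar f$. Let $h$ be the widest gap in the values of the three block indices. Then the small moves have length at most $h$, so $\delta\leq\bar fh$, and $\kappa$ is comparable to the ratio of the longest index range to the shortest. Corollary \ref{c1} gives similar bounds without presuming additivity.

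\begin{assumption}[Overlap]\label{a4}
Raising any one regressor to its adjacent value is a move no larger than the full range of one of the other two blocks.
\end{assumption}

Our main result is the following. Throughout, $C$ denotes an absolute constant that may change from line to line, and the constants in $O(\cdot)$ are absolute.

\begin{theorem}[Additive Representation of CLATE]\label{t1}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item An additive model in which $V$ has a strictly increasing distribution function satisfies Assumptions \ref{a1}--\ref{a3}.
\item Conversely, let Assumptions \ref{a1}--\ref{a4} hold with $n\geq1$. Then there is an additive model, with a continuous and strictly increasing distribution function for $V$, whose error is at most $C\kappa\delta\log p$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness]\label{t2}
For every integer $\kappa\geq1$ there are models with $p=3$, with this value of $\kappa$ and with arbitrarily small $\delta$, that satisfy Assumptions \ref{a1}--\ref{a4} and for which every additive model has error at least $\kappa\delta/100$.
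\end{theorem}

The bound in Theorem \ref{t1} depends on the gaps of the blocks, which can be much narrower than those of individual regressors. Suppose that a block contains a finely measured covariate whose range spans the jumps of the block's other regressors. Then every gap of the block lies within a gap of that covariate. Placing one such covariate in each block thus accommodates dummies and a binary instrument with a strong first stage. The separability result of Chen and Xie (2020) is strengthened in two ways: $q(X,U)$ becomes a sum of one-variable functions and an independent error, and $m$ becomes additive in the components of $Z$.

The proof uses two elementary rules for comparing moves. First, for moves in three different blocks,
\begin{equation}\label{eq:trans}
I\leq J\ \text{ and }\ J\leq K\quad\Longrightarrow\quad I\leq K,
\end{equation}
because $\pi(a',b,c)\leq\pi(a,b',c)\leq\pi(a,b,c')$. Second, let $I$ and $J$ be in different blocks, each cut into $r$ consecutive pieces. Then
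\begin{equation}\label{eq:pieces}
\text{every piece of $I$}\leq\text{every piece of $J$}\quad\Longrightarrow\quad I\leq J.
\end{equation}
To see this, start with $I$ made and $J$ not made, and repeatedly undo one piece of $I$ while making one piece of $J$. The score never falls.

Write $a\approx b$ for $|a-b|=O(1)$. Call a function $f$ on an interval of integers \emph{regular} if
\[
r/C-C\leq f(t+r)-f(t)\leq Cr\qquad\text{for all $t$ and all $r\geq1$.}
\]
Compositions of boundedly many regular functions are regular. The first lemma is the core of the argument. In it, moves on different axes are compared as above, and $|I|$ is the number of steps in $I$.

\begin{lemma}\label{l1}
Let $\preceq$ be a weak order on $\prod_{j=1}^3\{0,\dots,n_j\}$ that is strictly increasing in each coordinate. Suppose that
\begin{enumerate}[label=(\alph*)]
\item the comparison of two points that share a coordinate does not depend on the shared value;
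\item any move of $r$ steps on one axis is no larger than any move of $3r$ steps on another.
\end{enumerate}
If $n=\min_jn_j$ exceeds an absolute constant $n_0$, there are regular functions $s_j$ with $s_j(0)=0$ such that $s(x)=\sum_js_j(x_j)$ satisfies
\begin{equation}\label{eq:l1}
x\preceq y\quad\Longrightarrow\quad s(x)\leq s(y)+C\bigl(1+\|x-y\|_1/n\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $e_1,e_2,e_3$ be the unit vectors and let $g=\fl{n/K}$. Steps 1--3 use only points with coordinates $O(g)$, where the implied constant does not depend on $K$. We choose the constant $K$ so that these points lie in the grid, and then choose $n_0$ so that $g$ is large. Note that (b) and strict monotonicity give $|I|\leq3|J|$ whenever $I\leq J$.

\medskip\noindent\emph{Step 1: a height function.} Let $\nu(x)=\max\{t:te_1\preceq x\}$. It is nondecreasing with respect to $\preceq$, and $\nu(x)\leq x_1+3x_2+3x_3$ by (b). We show that $\nu$ is regular in each coordinate.

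Put $t=\nu(x)$ and $a=\nu(x_1,0,x_3)$. By (a),
\[
(a,b,0)\preceq(x_1,b,x_3)\prec(a+1,b,0)\qquad\text{for all }b.
\]
In particular $(a,x_2,0)\prec(t+1,0,0)$ and $(t,0,0)\prec(a+1,x_2,0)$. Using (a) and (b),
\begin{gather*}
x+re_2\prec(a+1,x_2+r,0)\preceq(a,x_2,3r+3)\prec(t+1,0,3r+3)\preceq(t+9r+10)e_1,\\
x+(9r+3)e_2\succeq(a,x_2+9r+3,0)\succeq(a+1,x_2,3r)\succ(t,0,3r)\succeq(t+r)e_1.
\end{gather*}
So $\nu$ is regular in the second coordinate. The other two follow from $x+\fl{r/3}e_2\preceq x+re_j\preceq x+3re_2$.

This gives a \emph{substitution rule}: if $x$ and $y$ share a coordinate and $\nu(x)\approx\nu(y)$, the same holds after the shared value is replaced by another. Indeed, let $i$ be one of the other axes. Regularity gives $x\preceq y+re_i$ and $y\preceq x+re_i$ for some $r=O(1)$. Both comparisons survive the replacement by (a), and regularity applies again.

\medskip\noindent\emph{Step 2: an approximate addition.} Let $\beta_j(t)$ be the least $b$ with $\nu(be_j)\geq t$. Then $\beta_j$ is nondecreasing and regular, $\beta_j(0)=0$, $\beta_1(t)=t$, and $\nu(\beta_j(t)e_j)\approx t$. Define
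\[
\langle a,b,c\rangle=\nu(a,\beta_2(b),\beta_3(c)),\qquad a\oplus b=\langle a,b,0\rangle.
\]
The operation $\oplus$ is nondecreasing and regular in each argument, and $a\oplus0=a$. Since $\langle t,0,0\rangle\approx\langle0,t,0\rangle\approx\langle0,0,t\rangle$, substitution gives
\begin{equation}\label{eq:comm}
a\oplus b=\langle a,b,0\rangle\approx\langle a,0,b\rangle\approx\langle0,a,b\rangle\approx\langle b,a,0\rangle=b\oplus a.
\end{equation}
Substituting in $\langle a,b,0\rangle=\langle a\oplus b,0,0\rangle$ and in $\langle0,b,c\rangle\approx\langle0,b\oplus c,0\rangle$ gives
\[
(a\oplus b)\oplus c\approx\langle a\oplus b,0,c\rangle\approx\langle a,b,c\rangle\approx a\oplus(b\oplus c).
\]
Hence a sum of boundedly many terms changes by $O(1)$ when it is reordered or rebracketed, or when a term is changed by $O(1)$.

\medskip\noindent\emph{Step 3: rotation numbers.} We construct a regular function $\phi$ with $\phi(0)=0$ and
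\begin{equation}\label{eq:phi}
\phi(a\oplus b)\approx\phi(a)+\phi(b)\qquad\text{for }a,b\leq g.
\end{equation}
The idea is to add $a$ repeatedly, subtract $g$ whenever possible, and record how often a subtraction occurs.

For $t\geq g$, let $\rho(t)$ be the largest $a$ with $g\oplus a\leq t$. Then $\rho$ is nondecreasing and regular, $g\oplus\rho(t)\approx t$, and $\rho(g\oplus t)\approx t$. Regularity of $\oplus$ in its first argument gives $\rho(t)\leq t-g/C$, as $g$ is large. Let $k(t)$ be the number of applications of $\rho$ needed to bring $t$ below $g$, and let $\sigma(t)$ be the value reached. For $t=O(g)$ we have $k(t)=O(1)$ and
\begin{equation}\label{eq:carry}
t\approx\underbrace{g\oplus\dots\oplus g}_{k(t)\text{ times}}\oplus\,\sigma(t).
\end{equation}

Put $\chi(t)=gk(t)+\sigma(t)$. Then $\chi(t)=t$ for $t<g$, $\chi(t)=g+\chi(\rho(t))$ for $t\geq g$, and $\chi(g)\approx g$. If $\chi$ is regular on $[0,T]$ with $T\geq g-1$, the recursion therefore makes it regular on $[0,T+g/C]$, with a larger constant. Boundedly many such extensions show that $\chi$ is regular on the range we use. The recursion also gives
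\begin{equation}\label{eq:chi}
\chi(g\oplus t)\approx g+\chi(t).
\end{equation}

Fix $a=O(g)$. The map $u\mapsto\sigma(u\oplus a)$ sends the finite set $\{0,\dots,g-1\}$ into itself, so it has a cycle. Let $u_a$ be uniformly distributed on one such cycle, and define
\[
\phi(a)=g\,\E\,k(u_a\oplus a).
\]
Clearly $\phi(0)=0$. For any $t=O(g)$, (\ref{eq:carry}) and (\ref{eq:chi}) give
\[
\chi(u_a\oplus t\oplus a)\approx gk(u_a\oplus a)+\chi\bigl(\sigma(u_a\oplus a)\oplus t\bigr).
\]
The variable $\sigma(u_a\oplus a)$ has the same distribution as $u_a$. Therefore, uniformly in $t$,
\begin{equation}\label{eq:key}
\E\bigl[\chi(u_a\oplus t\oplus a)-\chi(u_a\oplus t)\bigr]\approx\phi(a).
\end{equation}

Now take independent copies of $u_a$, $u_b$ and $u_{a\oplus b}$, and put $R=u_a\oplus u_b\oplus u_{a\oplus b}$. Apply (\ref{eq:key}) to each of the three variables, conditionally on the other two:
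\begin{align*}
\E[\chi(R\oplus a)-\chi(R)]&\approx\phi(a),\\
\E[\chi(R\oplus a\oplus b)-\chi(R\oplus a)]&\approx\phi(b),\\
\E[\chi(R\oplus a\oplus b)-\chi(R)]&\approx\phi(a\oplus b).
\end{align*}
The first two lines add up to the third, which proves (\ref{eq:phi}). In the same way, $\phi(b)-\phi(a)\approx\E[\chi(R\oplus b)-\chi(R\oplus a)]$, so $\phi$ is regular.

\medskip\noindent\emph{Step 4: short moves.} We now measure moves located anywhere in the grid. Let $\ell=\fl{g/K'}$, and call a move \emph{short} if it has at most $\ell$ steps. Let $H_i(t)$ be the move $[0,\beta_i(t)]$ on axis $i$, read as $[0,0]$ for $t\leq0$. By the definition of $\beta_i$, we have $H_i(t)\leq H_k(t+C)$ for $i\neq k$.

Given a short move $I$ on axis $j$, choose an axis $i\neq j$ and let $m(I)$ be the largest $t$ with $H_i(t)\leq I$. By (\ref{eq:trans}),
\begin{equation}\label{eq:size}
H_k(m(I)-C)\leq I\leq H_k(m(I)+C)\qquad\text{for both }k\neq j.
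\end{equation}
By (b), $|I|/C-C\leq m(I)\leq C|I|+C$. We take the constant $K'$ large enough that $m(I)\leq g$, and enlarge $n_0$ so that $\ell$ is large. Either of the two cases of (\ref{eq:size}) determines $m(I)$ up to $O(1)$, because $H_k(t)\leq I\leq H_k(t')$ implies $\beta_k(t)\leq\beta_k(t')$.

If $I\leq J$ are short moves on different axes, then (\ref{eq:trans}) and (\ref{eq:size}), applied on the third axis, give $m(I)\leq m(J)+O(1)$.

Next let $I=[a,a']$ and $I'=[a',a'']$ lie on axis $j$, with $[a,a'']$ short, and write $m=m(I)$ and $m'=m(I')$. Listing coordinates in the order $(j,i,k)$,
\[
(a'',0,0)\preceq\bigl(a',0,\beta_k(m'+C)\bigr)\preceq\bigl(a,\beta_i(m+C),\beta_k(m'+C)\bigr).
\]
If $a$ is replaced by $0$, the last point has height $\approx m\oplus m'$ by (\ref{eq:comm}). By (a), the last point is therefore at most $(a,\beta_i(m\oplus m'+C'),0)$ for a constant $C'$. Thus $[a,a'']\leq H_i(m\oplus m'+C')$. The lower bound is symmetric, so $m([a,a''])\approx m\oplus m'$.

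Put $\psi(I)=\phi(m(I))$. By (\ref{eq:phi}), $\psi$ is additive up to $O(1)$ under concatenation of moves whose union is short. Define $s_j(t)$ by cutting $[0,t]$ at the multiples of $\ell$ and adding $\psi$ over the nontrivial pieces. For a move $I=[a,a']$ on axis $j$, write $s(I)=s_j(a')-s_j(a)$. A short move meets at most two of the cells between multiples of $\ell$, so $s(I)\approx\psi(I)$. Since $\ell$ is large, it follows that $s_j$ is regular. It also follows that
\begin{equation}\label{eq:short}
I\leq J\quad\Longrightarrow\quad s(I)\leq s(J)+O(1)
\end{equation}
for short moves on different axes.

\medskip\noindent\emph{Step 5: long moves.} Let $x\preceq y$, and suppose that $x_i>y_i$ and $x_j<y_j$. Let $I$ be the move on axis $i$ that ends at $x_i$ and has $\min(\ell,x_i-y_i)$ steps. Let $J$ be the move on axis $j$ that starts at $x_j$ and has $\min(\ell,y_j-x_j)$ steps. If $I\leq J$, replace $J$ by its longest initial part that is $\leq I$. Otherwise replace $I$ by its shortest final part that is $\geq J$.

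In both cases we now have $J\leq I$. The reverse comparison holds after changing the shortened move by at most one step, so $s(I)\leq s(J)+O(1)$ by (\ref{eq:short}). Undo $I$ and make $J$. The new point is $\preceq x$, and $s$ has fallen by at most $O(1)$. No coordinate has passed its value in $y$, and one coordinate has either reached that value or come $\ell$ steps closer.

After at most $3+\|x-y\|_1/\ell$ rounds we arrive at a point $x'\preceq y$ that is coordinatewise comparable to $y$. Strict monotonicity forces $x'\leq y$ coordinatewise, so $s(x')\leq s(y)+O(1)$. This proves (\ref{eq:l1}).
\end{proof}

The second lemma will separate the regressors within a block. For set functions, a bound of this order appears in Chierichetti et al.\ (2015), and Kalton and Roberts (1983) obtain a bound without the logarithm. We need arbitrary finite supports, and use the random recombination process studied by Rabani et al.\ (1998).

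\begin{lemma}\label{l2}
Let $f$ be a function on a product of $d$ finite sets, with $f(o)=0$ at a base point $o$. Let $w^E$ agree with $w$ on $E$ and with $o$ elsewhere. Suppose that
\[
|f(w^{E\cup E'})-f(w^E)-f(w^{E'})|\leq\gamma
\]
for all $w$ and all disjoint $E,E'$. Then $f$ is uniformly within $(2\lceil3\log_2d\rceil+1)\gamma$ of a sum of one-variable functions.
\end{lemma}

\begin{proof}
Given a distribution $\mu$, draw $w,w'$ independently from it, and draw a uniformly random set $E$ of coordinates. Let $\mu_1$ be the law of the point that agrees with $w$ on $E$ and with $w'$ elsewhere. Both $\E_{\mu_1}f$ and $\E_\mu f$ are within $\gamma$ of $\E[f(w^E)+f(w^{E^c})]$. After $r$ such rounds we obtain a law $\mu_r$ with the same marginals as $\mu$ and with $|\E_{\mu_r}f-\E_\mu f|\leq2r\gamma$.

Under $\mu_r$, each coordinate is copied from one of $2^r$ independent draws from $\mu$, chosen uniformly and independently across coordinates. The choices are distinct with probability at least $1-d^2/2^{r+1}$. On that event the law is the product $\bar\mu$ of the marginals of $\mu$. The function $f(w)-\sum_if(w^{\{i\}})$ is bounded by $d\gamma$, and the subtracted sum has the same mean under $\mu_r$ and $\bar\mu$. Hence $|\E_{\mu_r}f-\E_{\bar\mu}f|\leq d^3\gamma/2^r$. With $r=\lceil3\log_2d\rceil$, we get $|\E_\mu f-\E_{\bar\mu}f|\leq(2r+1)\gamma$.

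By linear programming duality, the uniform distance from $f$ to the additive functions is the maximum of $(\E_\mu f-\E_{\mu'}f)/2$ over pairs $\mu,\mu'$ with the same marginals. Such pairs have the same $\bar\mu$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Part (i) is immediate from $\pi=F\circ S$, where $F$ is the distribution function of $V$. For part (ii), we first find an additive $S$ such that
\begin{equation}\label{eq:index}
S(w)\leq S(w')\quad\Longrightarrow\quad\pi(w)\leq\pi(w')+C\kappa\delta\log p.
\end{equation}

\noindent\emph{The grid.} Each of the $n_j$ moves made in block $j$ is a small move followed by a gap, and the remainder at the top of the block is small. Attach the remainder to the last move. This cuts the range of block $j$ into $n_j$ \emph{steps}, whose endpoints we label $0,\dots,n_j$. Each step consists of at most three small moves, so its effect is at most $3\delta$.

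Each step also contains a move that is not small. It is therefore at least as large as every small move in another block. By (\ref{eq:pieces}), one step is no larger than any three consecutive steps of another block, and $r$ steps are no larger than any $3r$. So the order induced by $\pi$ on the grid satisfies the conditions of Lemma \ref{l1}.

If $n\leq n_0$, the whole range of $\pi$ is at most $9n_0\kappa\delta$, and $S=0$ satisfies (\ref{eq:index}). Otherwise take $s_1,s_2,s_3$ from Lemma \ref{l1}. For a value $a$ of block $j$, let $\fl a$ be the label of the highest grid point $\preceq a$, and put $f_j(a)=s_j(\fl a)$.

\medskip\noindent\emph{Additivity within a block.} For any move $I=[a,a']$ in block $j$, write $|I|=\fl{a'}-\fl a$ and $f_j(I)=f_j(a')-f_j(a)$. Suppose that $I$ is no larger than the full range of another block $i$. Then there is a grid point $b$ of block $i$ with $[0,b]\leq I\leq[0,\min(b+1,n_i)]$. The move $I$ lies between two grid moves that differ by at most two steps, and $b\leq3|I|+3$. Applying (\ref{eq:l1}) to these grid moves gives
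\begin{equation}\label{eq:link}
f_j(I)=s_i(b)+O(1+|I|/n).
\end{equation}

Take the lowest value of block $j$ as the base point $o$. Fix a value $w$ of the block and disjoint sets $E,E'$ of its regressors. Go from $o$ to $w^E$ by raising one regressor at a time to its adjacent value. Along this path $\fl\cdot$ is nondecreasing. Cut the path immediately before and after each change at which the integer part of $\fl\cdot/\fl{n/3}$ increases. This produces $O(\kappa)$ consecutive moves. Each is either a change of one regressor to its adjacent value, or lies within $\fl{n/3}$ grid steps. In both cases it is no larger than the full range of another block, by Assumption \ref{a4} in the first case and by the comparison of steps in the second.

Now make the same changes with the regressors in $E'$ held at their values in $w$. This path leads from $w^{E'}$ to $w^{E\cup E'}$. By Assumption \ref{a3}, corresponding moves on the two paths compare in the same way with all moves of the other blocks. So (\ref{eq:link}) holds for both with the same $i$ and $b$. On each path the lengths $|I|$ add up to at most $\kappa n$. Summing (\ref{eq:link}) gives
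\[
f_j(w^{E\cup E'})-f_j(w^{E'})-f_j(w^E)=O(\kappa).
\]
Lemma \ref{l2}, applied to each block, yields an additive $S$ with $|S(w)-s(\fl w)|=O(\kappa\log p)$ for all $w$. Here $\fl w$ is obtained by rounding each block down to the grid.

\medskip\noindent\emph{Proof of (\ref{eq:index}).} Let $S(w)\leq S(w')$, and put $x=\fl w$ and $y=\fl{w'}$. Then $s(x)\leq s(y)+O(\kappa\log p)$. Lower the coordinates of $x$ by $r$ steps in total, stopping at the origin if it is reached, and call the result $x'$. If $x'$ is the origin, then $x'\preceq y$. Otherwise $s(x')\leq s(x)-r/C+3C$. All grid distances are at most $3\kappa n$, so for a suitable $r=O(\kappa\log p)$, (\ref{eq:l1}) rules out $y\preceq x'$. In both cases,
\[
\pi(w)\leq\pi(x)+9\delta\leq\pi(x')+3(r+3)\delta\leq\pi(w')+3(r+3)\delta,
\]
which is (\ref{eq:index}).

\medskip\noindent\emph{The selection equation.} Let $F_0(t)=\max\{\pi(w'):S(w')\leq t\}$. By (\ref{eq:index}), $0\leq F_0(S(w))-\pi(w)\leq C\kappa\delta\log p$. Since $S$ takes finitely many values and $\delta>0$, there is a continuous, strictly increasing distribution function $F$ within $\delta$ of $F_0$ at these values.

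It remains to construct $V$, which we do as in Vytlacil (2002). Given $X=x$, the events $\{D_z=1\}$ are nested and have probabilities $\pi(z,x)$. Draw $U$ uniformly between $\max\{\pi(z,X):D_z=0\}$ and $\min\{\pi(z,X):D_z=1\}$, using an independent randomization. An empty maximum is $0$ and an empty minimum is $1$. Then $U$ is uniform on $[0,1]$ given $X$, $D_z=\mathbf 1\{U\leq\pi(z,X)\}$ almost surely, and $(Y_1,Y_0,U)\perp Z\mid X$. In particular $U\perp(Z,X)$. With $V=F^{-1}(U)$, equation (\ref{eq:add}) defines an additive model, and
\[
P(D^*_z\neq D_z\mid X=x)=|F(S(z,x))-\pi(z,x)|\leq C\kappa\delta\log p.\qedhere
\]
\end{proof}

The lower bound comes from an interaction between two regressors that is too gradual for the third to detect.

\begin{proof}[Proof of Theorem \ref{t2}]
Let $M\geq2$ be even, and put $N=\kappa M$ and $\theta=1+1/(2M)$. Let $W$ be uniform on $\{0,\dots,N\}^2\times\{0,\dots,M\}$, with each regressor forming a block. Define $\pi=(1+h)/(5N)$, where
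\[
h(w)=w_1+w_2+\theta w_3+\frac\kappa{20}\,(u-2u^3),\qquad u=\frac{w_1-w_2}N.
\]
Raising $w_1$ or $w_2$ by $r$ raises $h$ by $r(1+\xi)$, where $|\xi|\leq1/(4M)$. So $\pi$ is strictly increasing in each regressor and lies in $(0,1)$. Take $Z=W_1$ and $D_z=\mathbf 1\{U\leq\pi(z,X)\}$, with $U$ uniform and $(Y_1,Y_0,U)\perp W$. Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold.

Assumption \ref{a3} is clear for single regressors and for $E=\{1,2\}$. For $E=\{1,3\}$ or $\{2,3\}$, we must compare $r(1+\xi)$ with $\theta t$, for $r\geq1$ and $1\leq t\leq M$. If $r\leq t$, then $r(1+\xi)<\theta t$. If $r\geq t+1$, then $r(1+\xi)\geq t+5/8>\theta t$. The comparison thus does not depend on the context, and Assumption \ref{a3} holds.

A move of two or more gaps is larger than any gap, so the only nontrivial small moves are the gaps. Therefore $\delta=\theta/(5N)$, $n_1=n_2=N/2$ and $n_3=M/2$. The ratio is $\kappa$ as required, and $\delta\to0$ as $M\to\infty$.

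Fix $w_3=0$ and consider the three pairs of points
\[
\bigl((\tfrac N2,0),(0,\tfrac N2)\bigr),\qquad\bigl((N,\tfrac N2),(\tfrac N2,N)\bigr),\qquad\bigl((0,N),(N,0)\bigr).
\]
In each pair, $h$ is larger at the first point by at least $\kappa/40$. But any additive $S$ has the same sum over the three first points as over the three second points. In some pair, then, $S$ is no larger at the first point. For any distribution function $F$, the difference $|F\circ S-\pi|$ at one of those two points is at least $\kappa/(400N)=\kappa\delta/(80\theta)\geq\kappa\delta/100$. The error of an additive model is at least this difference.
\end{proof}

\section{Implications}\label{sec:impl}

The quantities $\delta$ and $\kappa$ are functions of the propensity score, so the bound in Theorem \ref{t1} is identified. The first corollary expresses it in more familiar terms. Let $\delta_0$ be the largest effect of a gap. Let $\eta$ be the smallest effect, over blocks and contexts, of moving a block over its full range.

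\begin{corollary}[Bound in Terms of First-Stage Effects]\label{c1}
Let Assumptions \ref{a1}--\ref{a4} hold with $\eta>0$. Suppose that the effect of each move varies by at most a factor $\Lambda$ across contexts. Then some additive model has error at most
\[
C\Lambda^4\,\frac{\delta_0}{\eta}\,\log p.
\]
\end{corollary}

In the models of Theorem \ref{t2}, $\Lambda\leq2$ and $\delta_0/\eta$ is of the same order as $\kappa\delta$, so the order $\delta_0/\eta$ is also sharp. Those models show what becomes of Debreu's requirement of three essential variables. If $M$ is fixed and $N\to\infty$, all three regressors matter and $\delta_0\to0$, yet the distance from additivity stays bounded away from zero. The third block must be strong relative to the gaps.

If it is not, it can be dropped at a cost of $\Lambda\eta$. For fixed $\Lambda$ and $p$, every score covered by Corollary \ref{c1} is therefore within $O(\sqrt{\delta_0})$ of either an additive model or a function of only two blocks. The choice $N=M^2$ shows that the square root cannot be improved.

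\begin{proof}[Proof of Corollary \ref{c1}]
The bound is trivial unless $\eta>2\Lambda^2\delta_0$, so assume this. We first bound $\delta$. A small move $I$ satisfies $I=I_r\leq\dots\leq I_0$ for some gap $I_0$, with neighboring moves in different blocks. By (\ref{eq:trans}), we may delete the middle one of any three consecutive moves that lie in three different blocks. So we may assume that the chain uses at most two blocks.

In a remaining block, let $J$ be the shortest move from the lowest value whose effect is at least $\delta_0$ in every context. Its effect is below $2\delta_0$ in some context, and hence at most $2\Lambda\delta_0$ in all. We have $I_0\leq J$, and repeated use of (\ref{eq:trans}) gives $I\leq J$. So the effect of $I$ is at most $2\Lambda\delta_0$ in some context, and $\delta\leq2\Lambda^2\delta_0$. In particular no full range is small, and $n\geq1$.

We next bound $\kappa$. The block with $n$ steps has a step whose effect is at least $\eta/(n\Lambda)$ in every context. Any three consecutive steps of another block are at least as large, so their effect is at least $\eta/(n\Lambda^2)$ in every context. Since $\pi$ lies in $[0,1]$, we get $\fl{n_j/3}\leq n\Lambda^2/\eta$, and hence $\kappa\leq5\Lambda^2/\eta$. Theorem \ref{t1} completes the proof.
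\end{proof}

Theorem \ref{t1} concerns potential treatments, so it carries over to causal parameters. It also justifies pooling across covariate cells.

\begin{corollary}[Treatment Effects and Estimation]\label{c2}
Under the conditions of Theorem \ref{t1}(ii), let $\Delta=C\kappa\delta\log p$ be the bound given there.
\begin{enumerate}[label=(\roman*)]
\item The laws of $(Y,D,Z,X)$ under the true and the additive model are within $\Delta$ in total variation. If the outcomes lie in $[0,1]$ and $q=P(D_z>D_{z'})>2\Delta$, then
\[
\bigl|\E[Y_1-Y_0\mid D_z>D_{z'}]-\E[Y_1-Y_0\mid D^*_z>D^*_{z'}]\bigr|\leq4\Delta/q.
\]
\item Let $d$ be the sum of the support sizes of the regressors. Given $T$ i.i.d.\ observations, let $\hat\pi$ be the least squares fit of $D$ over all functions $F\circ S$, with $S$ additive and $F$ nondecreasing with values in $[0,1]$. Then
\[
\E\sum_wP(W=w)\bigl(\hat\pi(w)-\pi(w)\bigr)^2\leq\Delta^2+C\sqrt{d/T}.
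\]
\end{enumerate}
\end{corollary}

Under Assumptions \ref{a1} and \ref{a2} alone, the level of the score is unrestricted across covariate cells, whose number is the product of the covariates' support sizes. Part (ii) replaces that product by a sum, at the price of the bias $\Delta$. The theorem also limits what a test of the additive specification can find. Once the four-cell comparisons in Assumption \ref{a3} and the overlap condition hold, all higher cancellation conditions together can reveal a discrepancy of at most $\Delta$.

\begin{proof}[Proof of Corollary \ref{c2}]
(i) The two models have the same $(Y_1,Y_0,Z,X)$, and their realized treatments differ with probability at most $\Delta$. Let $A$ and $A^*$ be the two complier events. Their symmetric difference has probability at most $2\Delta$, so $P(A^*)>0$. With $\tau^*=\E[Y_1-Y_0\mid A^*]$, the difference of the two LATEs is
\[
\E\bigl[(Y_1-Y_0-\tau^*)(\mathbf 1_A-\mathbf 1_{A^*})\bigr]/q,
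\]
and $|Y_1-Y_0-\tau^*|\leq2$.

(ii) Each $F\circ S$ is a convex combination of indicators of sets $\{S\geq t\}$. The functions $S-t$ lie in a vector space of dimension at most $d$, so these sets have VC dimension at most $d$. Their Rademacher complexity is thus $O(\sqrt{d/T})$ (van der Vaart and Wellner, 1996, Chapter 2), and taking convex combinations does not increase it (Bartlett and Mendelson, 2002). By symmetrization and contraction, the expected squared loss of $\hat\pi$ exceeds the minimum over the class by $O(\sqrt{d/T})$. By Theorem \ref{t1}, that minimum exceeds the loss of $\pi$ by at most $\Delta^2$.
\end{proof}

\section{Ordered Treatment Levels}\label{sec:ord}

Now let $D$ take values in $\{1,\dots,K\}$, and let Assumptions \ref{a1} and \ref{a2} hold with potential outcomes $Y_1,\dots,Y_K$. Vytlacil (2006) represents this model with random thresholds, and Chen and Xie (2020) show that the index can be taken free of the covariates. The counterpart of Assumption \ref{a3} uses first-order stochastic dominance.

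\begin{assumption}[Ordered Rank Invariance]\label{a5}
For every set $E$ of regressors and all values $a,a'$ of $W_E$, the distribution of $D$ given $W=(a,c)$ either equals that given $W=(a',c)$ for all $c$, or strictly dominates it for all $c$, or is strictly dominated by it for all $c$.
\end{assumption}

Under this assumption, $\pi(w)=\E[D\mid W=w]$ satisfies Assumption \ref{a3}. We define $\delta$, $n$, $\kappa$ and Assumption \ref{a4} in terms of this function.

\begin{corollary}[Ordered Treatment Levels]\label{c3}
Let Assumptions \ref{a1}, \ref{a2}, \ref{a4} and \ref{a5} hold with $n\geq1$. There are an additive index $S$ and thresholds $V_1,\dots,V_{K-1}$, each independent of $(Z,X)$, such that $(Y_1,\dots,Y_K,V_1,\dots,V_{K-1})\perp Z\mid X$ and $D^*_z=1+\sum_k\mathbf 1\{S(z,X)\geq V_k\}$ satisfies
\[
\E\bigl[\,|D^*_z-D_z|\bigm|X=x\bigr]\leq C\kappa\delta\log p\qquad\text{for all }z,x.
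\]
\end{corollary}

One index thus serves all treatment margins, and the constant does not depend on $K$.

\begin{proof}[Proof of Corollary \ref{c3}]
The proof of (\ref{eq:index}) did not use $\pi\leq1$, so it supplies $S$. Let $\pi_k(w)=P(D>k\mid W=w)$, and let $F_k(t)=\max\{\pi_k(w'):S(w')\leq t\}$. Make $F_k$ a distribution function by setting it to $0$ for $t<\min S$ and to $1$ for $t\geq\max S+1$.

Assumption \ref{a5}, applied to the set of all regressors, shows that the conditional distributions of $D$ are totally ordered. For each $t$, one point $w'$ therefore attains the maximum for all $k$. Since $\pi=1+\sum_k\pi_k$, (\ref{eq:index}) gives
\[
\sum_k\bigl|F_k(S(w))-\pi_k(w)\bigr|\leq C\kappa\delta\log p.
\]
Construct $U_k$ from the binary treatments $\mathbf 1\{D_z>k\}$ as in the proof of Theorem \ref{t1}, and put $V_k=\inf\{t:F_k(t)\geq U_k\}$. Given $X=x$, the indicators $\mathbf 1\{S(z,X)\geq V_k\}$ and $\mathbf 1\{D_z>k\}$ differ with probability $|F_k(S(z,x))-\pi_k(z,x)|$. Summing over $k$ proves the claim.
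\end{proof}

\section{Conclusion}\label{sec:concl}

Rank invariance for the instrument separates it from the covariates. Rank invariance for every set of regressors gives the additive selection equation used in practice, up to an error governed by the gaps in the supports and by the balance among three blocks. For a fixed number of regressors, the order of this error is exactly $\kappa\delta$.

The result concerns selection only and does not justify additive separability of the outcome equations. The absolute constant produced by our proof is large, so the bound describes a rate and is not a numerical tolerance for a given data set. We do not know whether the factor $\log p$ is necessary. It also remains to allow supports that are not rectangular, and changes that move some individuals in one context and none in another.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

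\hspace*{-1.5em}Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{Journal of Econometrics}, 113, 231--263.

Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3, 463--482.

Carneiro, P., Heckman, J. J., and Vytlacil, E. J. (2011). Estimating marginal returns to education. \emph{American Economic Review}, 101, 2754--2781.

Chambers, C. P. and Echenique, F. (2025). Decision theory and the ``almost implies near'' phenomenon. arXiv:2502.07126.

Chen, Y.-C. and Xie, H. (2020). Global representation of the conditional LATE model: A separability result. arXiv:2007.08106.

Chierichetti, F., Das, A., Dasgupta, A., and Kumar, R. (2015). Approximate modularity. In \emph{Proceedings of the 56th IEEE Symposium on Foundations of Computer Science}.

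Cornelissen, T., Dustmann, C., Raute, A., and Sch\"onberg, U. (2018). Who benefits from universal child care? Estimating marginal returns to early child care attendance. \emph{Journal of Political Economy}, 126, 2356--2409.

Debreu, G. (1960). Topological methods in cardinal utility theory. In \emph{Mathematical Methods in the Social Sciences, 1959}, 16--26. Stanford University Press.

Gonzales, C. (1996). Additive utilities when some components are solvable and others are not. \emph{Journal of Mathematical Psychology}, 40, 141--151.

Gorman, W. M. (1968). The structure of utility functions. \emph{Review of Economic Studies}, 35, 367--390.

Hyers, D. H. (1941). On the stability of the linear functional equation. \emph{Proceedings of the National Academy of Sciences}, 27, 222--224.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica}, 62, 467--475.

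Kalton, N. J. and Roberts, J. W. (1983). Uniformly exhaustive submeasures and nearly additive set functions. \emph{Transactions of the American Mathematical Society}, 278, 803--816.

Kline, P. and Walters, C. R. (2019). On Heckits, LATE, and numerical equivalence. \emph{Econometrica}, 87, 677--696.

Kraft, C. H., Pratt, J. W., and Seidenberg, A. (1959). Intuitive probability on finite sets. \emph{Annals of Mathematical Statistics}, 30, 408--419.

Krantz, D. H., Luce, R. D., Suppes, P., and Tversky, A. (1971). \emph{Foundations of Measurement}, Volume I. Academic Press.

Mogstad, M., Torgovitsky, A., and Walters, C. R. (2021). The causal interpretation of two-stage least squares with multiple instrumental variables. \emph{American Economic Review}, 111, 3663--3698.

Narens, L. (1974). Minimal conditions for additive conjoint measurement and qualitative probability. \emph{Journal of Mathematical Psychology}, 11, 404--430.

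Rabani, Y., Rabinovich, Y., and Sinclair, A. (1998). A computational view of population genetics. \emph{Random Structures and Algorithms}, 12, 313--334.

Scott, D. (1964). Measurement structures and linear inequalities. \emph{Journal of Mathematical Psychology}, 1, 233--247.

Suppes, P. (2006). Transitive indistinguishability and approximate measurement with standard finite ratio-scale representations. \emph{Journal of Mathematical Psychology}, 50, 329--336.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: An equivalence result. \emph{Econometrica}, 70, 331--341.

Vytlacil, E. (2006). Ordered discrete-choice selection models and local average treatment effect assumptions: Equivalence, nonequivalence, and representation results. \emph{Review of Economics and Statistics}, 88, 578--581.

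\endgroup
\end{document}
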